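# On the Minimax Sample Complexity of Softmax-Gated Mixture of Experts with Separated Gating Vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimating the components of a mixture of $k$ Gaussians to accuracy $\varepsilon$ at noise level $\sigma$ requires $(\sigma/\varepsilon)^{\Theta(k)}$ samples. A softmax-gated mixture of experts (MoE) inherits this lower bound when its gating vectors coincide, but such a gate ignores its input. It has been unknown whether the exponents still grow with $k$ when the gating vectors are separated. We answer this question for Gaussian linear experts with unknown variances. At fixed accuracy, the minimax sample complexity is $\Theta(\sigma^8)$ for every $k\ge3$ if the experts are also separated, and $\sigma^{\Theta(\sqrt k)}$ if they are arbitrary. At a fixed noise level, it remains $\varepsilon^{-\Theta(k)}$ for arbitrary experts. The two exponents, which agree for ordinary mixtures, therefore have different orders under softmax gating. The improved upper bounds follow from a combinatorial fact: any difference between two such models is witnessed by a signed measure on $O(\sqrt k)$ experts. The lower bounds use Sidon sets and truncated theta series.

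## 1 Introduction

A mixture of experts (MoE) [1, 2] describes a response through several regression models, called experts, and a gate that selects among them according to the input. The usual gate assigns a gating vector to each expert and applies a softmax to the resulting linear scores. It also underlies the routing layers of large neural networks [3].

Without a gate, the cost of estimating many components is well understood. A mixture of $k$ Gaussians can require $\Omega(\sigma^{6k-2})$ samples for constant accuracy [4], and its minimax rate is $n^{-1/\Theta(k)}$ [5, 6, 7]. These lower bounds apply to the softmax-gated MoE when all gating vectors are equal. They leave open the case for which the model was designed:

*If the gating vectors are separated, must the exponents of the sample complexity still grow with the number of experts, and how fast?*

To our knowledge, the available uniform upper bounds have exponents linear in $k$, and no lower bound with a growing exponent was known in this setting. We determine the order of both exponents.

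*(i) High noise, separated experts.* Four conditional moments of the response identify the model, however many experts it has, and three do not. The sample complexity is $\Theta(\sigma^8)$ (Theorem 1).

*(ii) High noise, arbitrary experts.* The number $r_k$ of conditional moments needed for identification satisfies $2\lfloor\sqrt k\rfloor\le r_k<4\sqrt k$. The sample complexity is $\Theta(\sigma^{2r_k})$ (Theorem 2).

*(iii) High accuracy, arbitrary experts.* The sample complexity lies between $\varepsilon^{-k/2}$ and $\varepsilon^{-8k}$, up to constants. The minimax rate is thus $n^{-1/\Theta(k)}$, as it is without a gate (Theorem 3).

Table 1 collects these results. All proofs are in the appendices.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $W_1$ for the associated Wasserstein distance, $d_V$ for total variation distance, and $\mathbf e_1$ for the first coordinate vector. The $N(\mu,\nu)$ density is $f(\cdot|\mu,\nu)$, the standard normal density is $\phi$, and $Z$ is a standard normal variable. The probabilists' Hermite polynomials are $\mathrm{He}_\ell$. Constants $c,C$, including those implicit in $\lesssim$ and $\asymp$, may depend on $k$, the parameter class and the input distribution. They may also depend on whichever of $\varepsilon,\sigma$ is held fixed.

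**Table 1.** Minimax sample complexity with at most $k$ components.

| | $\sigma\to\infty$, separated experts | $\sigma\to\infty$, arbitrary experts | $\varepsilon\to0$, arbitrary experts |
|---|---|---|---|
| Ordinary Gaussian mixtures [4, 7, 8] | $\sigma^{\Theta(k)}$ | $\sigma^{\Theta(k)}$ | $\varepsilon^{-\Theta(k)}$ |
| Separated softmax gating (this paper) | $\sigma^{8}$ | $\sigma^{\Theta(\sqrt k)}$ | $\varepsilon^{-\Theta(k)}$ |

## 2 Preliminaries

We first define the estimation problem and review earlier work. We then state the structural properties used in the analysis.

### 2.1 Problem Setup

**Problem setting.** We observe $n$ independent copies of $(X,Y)$. The input $X$ has a known, bounded density supported in the unit ball of $\mathbb R^d$. Given $X=x$, the response has density

$$
p_G(y|x)=\sum_i g_i(x)\,f(y|a_i^\top x+b_i,\ \sigma^2+\nu_i),
\qquad
g_i(x)=\frac{w_ie^{\beta_i^\top x}}{\sum_jw_je^{\beta_j^\top x}}. \tag{1}
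$$

The noise level $\sigma\ge1$ is known. The unknown parameter $G$ is a list of at most $k$ *components* $(w_i,\beta_i,\theta_i)$. The weights $w_i$ form a probability vector, and the *experts* $\theta_i=(a_i,b_i,\nu_i)$ belong to

$$\Theta=\{(a,b,\nu):\|a\|+|b|\le1,\ 0\le\nu\le1\}.$$

We denote the joint law of $(X,Y)$ by $P_G$.

Fix $\gamma>0$ and $R\ge4k\gamma$. Let $\Xi_k$ be the class of parameters whose gating vectors satisfy

$$\|\beta_i\|\le R,\qquad \|\beta_i-\beta_j\|\ge\gamma\quad(i\ne j).$$

When $d=1$, a radius of order $k\gamma$ is needed merely to accommodate $k$ such vectors. For $0<\Delta\le1$, the subclass $\Xi_k^\Delta$ also requires $\|\theta_i-\theta_j\|\ge\Delta$ for $i\ne j$. Both classes are compact. As in [5, 6], we place no lower bound on the weights.

**Loss and sample complexity.** The *routed mixing measure* $\Lambda_G(x)=\sum_ig_i(x)\delta_{\theta_i}$ records which experts are used at $x$, and with what probabilities. Our loss is

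$$\mathcal L(G,G')=\mathbb E_X\,W_1\big(\Lambda_G(X),\Lambda_{G'}(X)\big).$$

This is a continuous pseudometric. Since the gates are analytic, it vanishes exactly when $\Lambda_G=\Lambda_{G'}$ on $\mathbb R^d$. The sample complexity $n^*(\Xi,\varepsilon,\sigma)$ is the least $n\ge1$ for which some estimator satisfies

$$\inf_{G\in\Xi}P_G^{\otimes n}\big(\mathcal L(\widehat G_n,G)\le\varepsilon\big)\ge2/3.$$

**Related work.** Kalai, Moitra and Valiant [8, 9] showed that $4k-2$ moments identify a univariate Gaussian mixture. Applied at each input, their result gives the same bound for model (1). Hardt and Price [4] proved that two components require $\Theta(\sigma^{12})$ samples, and gave the lower bound for $k$ components quoted above. Heinrich and Kahn [5] and Wu and Yang [6] established the rate $n^{-1/(4k-2)}$ for location mixtures. Nguyen et al. [7] obtained $n^{-1/(8k-4)}$ for location-scale mixtures.

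For softmax gating, Jiang and Tanner [10] studied identifiability from the full conditional law. Nguyen et al. [11] analyzed estimation around a fixed model with distinct experts. Zhang and Zhang [12] solved the polynomial system arising in that analysis. They also showed that replicating experts can preserve the density, a symmetry that our loss respects. Yan et al. [13] gave uniform bounds for two experts, one of which is known. We use their device of multiplying the difference of two models by both softmax denominators. Nguyen et al. [14] proved bounds in terms of expert separation, with an exponent governed, under dense routing, by the largest cluster of experts.

**Challenges.** Two difficulties are specific to our problem.

*1. Unknown common factors.* The conditional moments are ratios of exponential sums. Numerator and denominator can share a factor, so equality of two ratios does not permit a term-by-term comparison.

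*2. Matching moments at every input.* A hard pair of ordinary mixtures satisfies one scalar equation per moment. Here each moment imposes an identity between functions of $x$, and the usual parameter count does not produce hard pairs.

### 2.2 Fundamental Properties of the Softmax-Gated MoE

Write $T_x\theta=(a^\top x+b,\nu)$. Let $H_\ell(\mu,\nu)=\mathbb E(\mu+\sqrt\nu Z)^\ell$, which is a polynomial in $(\mu,\nu)$. In model (1) we can write $Y=S+\sigma Z$ with $Z$ independent of $(X,S)$. The conditional moments of the signal $S$ are

$$M^G_\ell(x)=\mathbb E[S^\ell|X=x]=\sum_ig_i(x)H_\ell(T_x\theta_i).$$

**Definition 1 (Moment order).** The moment order $r(\Xi)$ of a class $\Xi$ is the least $r$ such that, for all $G,G'\in\Xi$, the identities $M_\ell^G=M_\ell^{G'}$ for $\ell\le r$ imply $\Lambda_G=\Lambda_{G'}$.

Let $D$ and $D'$ be the softmax denominators of $G$ and $G'$. Then

$$
D(x)D'(x)\big(\Lambda_{G'}(x)-\Lambda_G(x)\big)=\sum_{\lambda}e^{\lambda^\top x}\xi_\lambda,
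\qquad
\xi_\lambda=\sum_{i,j:\ \beta_i+\beta_j'=\lambda}w_iw_j'(\delta_{\theta_j'}-\delta_{\theta_i}). \tag{2}
$$

The sum defining $\xi_\lambda$ can involve $2k$ experts. The next result shows that the first nonzero $\xi_\lambda$ has far fewer atoms.

**Proposition 1 (Sparse witness).** *Let $G$ and $G'$ each have at most $k$ components and pairwise distinct gating vectors. Their experts may belong to any set. Suppose that $\Lambda_G\ne\Lambda_{G'}$, and let $\lambda_*$ be the lexicographically smallest $\lambda$ with $\xi_\lambda\neq0$. Then the number $m$ of atoms of $\xi_{\lambda_*}$ satisfies*

$$m(m-1)\le4k-2,\qquad\text{and hence}\qquad m<2\sqrt k+\tfrac12.$$

*If neither model repeats an expert, then $m\le3$.*

The proposition does not use Gaussianity, so it also applies to nonparametric mixtures with repeated measurements.

**Corollary 1 (Identifiability from repeated measurements).** *Let the experts be arbitrary probability distributions that do not depend on $x$. A softmax gate with at most $k$ pairwise distinct gating vectors selects one expert, which generates $L$ independent responses. If $L\ge2\sqrt k$, the law of $(X,Y_1,\dots,Y_L)$ determines $\Lambda_G$. Among models with distinct experts, $L=2$ suffices for every $k$.*

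Without a gate, $2k-1$ measurements are necessary in general [15], and three suffice for linearly independent components [16, 15]. Corollary 1 requires no linear independence.

The remaining two propositions convert identification into estimation. The first is a conditional version of the known principle that the first informative moment determines the high-noise sample complexity [4, 17]; see also [18].

**Proposition 2 (Noise exponent).** *Let $\Xi\subseteq\Xi_k$ be compact, with $1\le r(\Xi)<\infty$. For every sufficiently small fixed $\varepsilon>0$, we have $n^*(\Xi,\varepsilon,\sigma)\asymp\sigma^{2r(\Xi)}$ for $\sigma\ge1$.*

The second adapts inverse bounds for ordinary mixtures [5, 7] to our loss.

**Proposition 3 (Uniform inverse bound).** *For fixed $\sigma$ and all $G,G'\in\Xi_k$, we have $\mathcal L(G,G')\lesssim d_V(P_G,P_{G'})^{2/(8k-1)}$.*

## 3 Minimax Analysis of Parameter Estimation

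We consider the limits $\sigma\to\infty$ and $\varepsilon\to0$ in turn. Throughout this section, $k\ge3$.

### 3.1 High-Noise Setting

For ordinary mixtures, a small fixed separation between components does not prevent an exponent linear in $k$. Under separated softmax gating, it makes the exponent constant.

**Theorem 1.** *We have $r(\Xi_k^\Delta)=4$. Consequently, for every sufficiently small fixed $\varepsilon>0$,*

$$n^*(\Xi_k^\Delta,\varepsilon,\sigma)\asymp\sigma^8.$$

The lower bound comes from a simple pair. With $z=e^{\gamma x_1}$, the signal distributions

$$
\frac{N(-1,0)+zN(1,0)}{1+z}
\qquad\text{and}\qquad
\frac{z^{-1}N(-1,0)+2N(0,1)+zN(1,0)}{z^{-1}+2+z}
$$

have the same first three moments at every input. The theorem says that no number of additional distinct experts allows two different models to match a fourth.

Without expert separation, the exponent grows as a square root.

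**Theorem 2.** *The moment order $r_k=r(\Xi_k)$ satisfies $2\lfloor\sqrt k\rfloor\le r_k<4\sqrt k$. For every sufficiently small fixed $\varepsilon>0$,*

$$n^*(\Xi_k,\varepsilon,\sigma)\asymp\sigma^{2r_k}=\sigma^{\Theta(\sqrt k)}.$$

One model in our hard pair sends several gating vectors to the same expert. Requiring distinct experts without a fixed margin would not remove the lower bound, because both $P_G^{\otimes n}$ and the loss are continuous in $G$.

### 3.2 High-Accuracy Setting

Theorem 2 might suggest a minimax rate of $n^{-1/\Theta(\sqrt k)}$. This is false, because approximate moment matching can go much further than exact matching.

**Theorem 3.** *For fixed $\sigma\ge1$ and all sufficiently small $\varepsilon>0$,*

$$\varepsilon^{-k/2}\lesssim n^*(\Xi_k,\varepsilon,\sigma)\lesssim\varepsilon^{-8k}.$$

*The lower bound holds even for distinct constant experts with a known common variance.*

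The construction places the experts on a geometric progression and gives them weights proportional to $q^{j^2}$, for a small $q>0$. Infinite distributions of this form are classical solutions of the indeterminate log-normal moment problem [19, 20]. Their moment identities survive exponential tilting in $j$, which is exactly the effect of a softmax gate with equally spaced gating vectors. We show that they also survive truncation to $k$ terms, up to an error much smaller than the loss.

### 3.3 Practical Implications

*1. Moment estimators need only low powers of a noisy response.* With separated experts, powers up to four suffice for every $k$, provided that they are correlated with enough functions of the input. Those functions do not amplify the response noise.

*2. Separating the gating vectors does not guarantee fast convergence.* A constraint that spreads them apart still permits the rate in Theorem 3. A uniform rate with an exponent independent of $k$ needs further assumptions.

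## 4 Conclusion

We determined the order of both minimax exponents for the softmax-gated Gaussian MoE with separated gating vectors. The noise exponent is $\Theta(\sqrt k)$, and exactly $8$ for separated experts. The accuracy exponent is $\Theta(k)$.

We have not determined the leading constants in the exponents of Theorems 2 and 3. The lower bound of Theorem 2 uses unequal variances, and that of Theorem 3 uses weights that vanish with $\varepsilon$. The noise exponent for a known common variance and the accuracy exponent under a fixed weight floor therefore remain open. Our multiplicative constants come partly from compactness arguments, and we make no claim of computational efficiency.

## References

[1] R. Jacobs, M. Jordan, S. Nowlan and G. Hinton. Adaptive mixtures of local experts. *Neural Computation*, 1991.

[2] M. Jordan and R. Jacobs. Hierarchical mixtures of experts and the EM algorithm. *Neural Computation*, 1994.

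[3] N. Shazeer et al. Outrageously large neural networks: The sparsely-gated mixture-of-experts layer. *ICLR*, 2017.

[4] M. Hardt and E. Price. Tight bounds for learning a mixture of two Gaussians. *STOC*, 2015.

[5] P. Heinrich and J. Kahn. Strong identifiability and optimal minimax rates for finite mixture estimation. *Annals of Statistics*, 2018.

[6] Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics*, 2020.

[7] H. Nguyen, D. Le, A. Rinaldo and N. Ho. Separation-dependent minimax rates for finite location-scale Gaussian mixtures. arXiv:2612.46005.

[8] A. Kalai, A. Moitra and G. Valiant. Efficiently learning mixtures of two Gaussians. *STOC*, 2010.

[9] A. Moitra and G. Valiant. Settling the polynomial learnability of mixtures of Gaussians. *FOCS*, 2010.

[10] W. Jiang and M. Tanner. On the identifiability of mixtures-of-experts. *Neural Networks*, 1999.

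[11] H. Nguyen, T. Nguyen and N. Ho. Demystifying softmax gating function in Gaussian mixture of experts. *NeurIPS*, 2023.

[12] Y. Zhang and Q. Zhang. Solving the Ho–Nguyen conjecture for Gaussian mixtures: Applications to mixtures of experts. arXiv:2610.27265.

[13] F. Yan, H. Nguyen, D. Le, P. Akbarian, N. Ho and A. Rinaldo. On minimax estimation of parameters in softmax-contaminated mixture of experts. *NeurIPS*, 2025.

[14] H. Nguyen, D. Le, A. Rinaldo and N. Ho. When does sparse routing help? The geometry of expert separation in mixture of experts. arXiv:2611.01602.

[15] R. Vandermeulen and C. Scott. An operator theoretic approach to nonparametric mixture models. *Annals of Statistics*, 2019.

[16] E. Allman, C. Matias and J. Rhodes. Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics*, 2009.

[17] E. Abbe, J. Pereira and A. Singer. Estimation in the group action channel. *ISIT*, 2018.

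[18] A. Balanov, T. Bendory and D. Edidin. Sample complexity of weak-signal latent-variable models. arXiv:2610.24770.

[19] T. Chihara. A characterization and a class of distribution functions for the Stieltjes–Wigert polynomials. *Canadian Mathematical Bulletin*, 1970.

[20] R. Leipnik. The lognormal distribution and strong non-uniqueness of the moment problem. *Theory of Probability and Its Applications*, 1981.

[21] L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

[22] I. Diakonikolas, D. Kane and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.

[23] P. Erdős and P. Turán. On a problem of Sidon in additive number theory, and on some related problems. *Journal of the London Mathematical Society*, 1941.

---

# Supplementary Material

Appendix A proves the theorems of Section 3. Appendix B proves the results of Section 2 and does not depend on Appendix A. Both use the following standard facts.

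**(F1) Independence.** The functions $e^{\lambda^\top x}$, for distinct $\lambda\in\mathbb R^d$, are linearly independent over the polynomials. So are the functions $e^{\mu t+\nu t^2/2}$, for distinct $(\mu,\nu)\in\mathbb R^2$. Both statements follow by comparing growth along a generic ray. In particular, distinct Gaussian densities are linearly independent.

**(F2) Sign changes.** A nontrivial linear combination of $m$ Gaussian densities with distinct variances has at most $2m-2$ zeros [8, Proposition 7].

We use the following consequence. Let $F\not\equiv0$ be continuous with Gaussian tails, and a pointwise limit of linear combinations of at most $m$ Gaussian densities. Then some moment of $F$ of order at most $2m-2$ is nonzero. Indeed, a strict alternation of signs survives small perturbations, so $F$ has at most $2m-2$ sign changes. Some nonzero polynomial $P$ of degree at most $2m-2$ therefore satisfies $PF\ge0$, and then $\int PF>0$.

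**(F3) Two-point bound.** If $G,G'\in\Xi$ and $\mathcal L(G,G')>2\varepsilon$, then

$$n^*(\Xi,\varepsilon,\sigma)\ge\frac{2}{9\,\chi^2(P_{G'}\|P_G)}.$$

A successful estimator forces $d_V(P_G^{\otimes n},P_{G'}^{\otimes n})\ge1/3$. The bound follows from Pinsker's inequality and $\mathrm{KL}\le\chi^2$.

**(F4) Density estimation.** Suppose that a family of densities has an $\eta$-net of size $N\ge2$ in total variation. Yatracos' minimum distance estimator selects an element of the net with expected total variation error at most $C(\eta+\sqrt{\log(N)/n})$, where $C$ is universal [21, Chapter 7].

## A Proof of Main Results

### A.1 Proof of Theorems 1 and 2

By Proposition 2, it suffices to prove the statements about moment orders.

**Step 1: Upper bounds.** Suppose that $\Lambda_G\ne\Lambda_{G'}$, and take $\lambda_*$ and $m$ from Proposition 1. We claim that $M_\ell^G\ne M_\ell^{G'}$ for some $\ell\le2m-2$.

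Otherwise, integrating $H_\ell(T_x\theta)$ against (2) gives

$$\sum_\lambda e^{\lambda^\top x}\int H_\ell(T_x\theta)\,d\xi_\lambda(\theta)=0
\qquad(x\in\mathbb R^d,\ 0\le\ell\le2m-2).$$

Each integral is a polynomial in $x$, so each vanishes identically by (F1). Choose $x$ such that $T_x$ is injective on the support of $\xi_{\lambda_*}$. This excludes only finitely many hyperplanes. The function

$$F(y)=\int f(y|a^\top x+b,\,1+\nu)\,d\xi_{\lambda_*}(a,b,\nu)$$

is then a nonzero combination of $m$ Gaussian densities. Its $\ell$-th moment is a linear combination of the integrals $\int H_j(T_x\theta)\,d\xi_{\lambda_*}$ with $j\le\ell$. All its moments through order $2m-2$ therefore vanish, contradicting (F2).

Proposition 1 now yields $r(\Xi_k)<4\sqrt k$ and $r(\Xi_k^\Delta)\le4$.

**Step 2: A hard pair.** Let $m\ge2$ satisfy $m^2-m+1\le k$. Gauss–Hermite quadrature provides distinct nodes $t_1,\dots,t_m$ and positive weights $c_1,\dots,c_m$ with

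$$\sum_ic_it_i^\ell=\mathbb EZ^\ell\qquad(0\le\ell\le2m-1).$$

This rule is a familiar source of lower bounds for ordinary mixtures [6, 22]. Put $h=1/\max_i|t_i|$. Define the experts $u_i=(0,ht_i,0)$ for $1\le i\le m$, and $u_0=(0,0,h^2)$. Since $\sum_ic_it_i^2=1$, we have $h\le1$, so all these experts lie in $\Theta$.

Take a prime $p$ with $m<p<2m$, and let

$$s_i=2p(i-1)+\big((i-1)^2\bmod p\big),\qquad 1\le i\le m.$$

These integers form a Sidon set [23]: the differences $s_i-s_j$ with $i\ne j$ are nonzero and pairwise distinct. They also satisfy $0\le s_i<(2m-1)^2<4k$.

Let $G$ have the $m$ components $(c_i,\gamma s_i\mathbf e_1,u_i)$. Let $G'$ have the $m^2-m+1$ components

$$\big(c_i/m,\ \gamma(s_i-s_j)\mathbf e_1,\ u_i\big)\quad(i\ne j),
\qquad\text{and}\qquad(1/m,\ 0,\ u_0).$$

Within each model, the gating vectors are distinct integer multiples of $\gamma\mathbf e_1$ and have norm at most $R$. Hence $G,G'\in\Xi_k$.

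**Step 3: Matching the moments.** Put $z=e^{\gamma x_1}$. For $0\le\ell\le2m-1$, the quadrature identity shows that the numerator of $M_\ell^{G'}$ equals

$$
\frac1m\sum_{i\ne j}c_iz^{s_i-s_j}(ht_i)^\ell+\frac1m\mathbb E(hZ)^\ell
=\Big(\frac1m\sum_jz^{-s_j}\Big)\sum_ic_iz^{s_i}(ht_i)^\ell .
$$

The case $\ell=0$ gives the denominator. The common factor cancels, so $M_\ell^{G'}=M_\ell^G$ through order $2m-1$. However, $\Lambda_{G'}$ gives positive mass to $u_0$ and $\Lambda_G$ does not. Thus $r(\Xi_k)\ge2m$. Taking $m=\max\{2,\lfloor\sqrt k\rfloor\}$ completes the proof of Theorem 2.

For $m=2$, the experts are $(0,\pm1,0)$ and $(0,0,1)$, and neither model repeats one. Both models then belong to $\Xi_k^\Delta$. Hence $r(\Xi_k^\Delta)\ge4$, which completes the proof of Theorem 1. ∎

### A.2 Proof of Theorem 3

**Step 1: Upper bound.** The softmax denominator is at least $e^{-R}$ on the unit ball, and all variances are at least one. For each number of components, the map $G\mapsto P_G$ is therefore Lipschitz in total variation. The model thus has a $1/n$-net of size at most $Cn^C$. By (F4), Proposition 3 and Jensen's inequality,

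$$\sup_{G\in\Xi_k}\mathbb E\,\mathcal L(\widehat G_n,G)\lesssim(\log(n)/n)^{1/(8k-1)}\lesssim n^{-1/(8k)}.$$

Markov's inequality gives $n^*\lesssim\varepsilon^{-8k}$.

**Step 2: A hard pair.** Let $J=k-1\ge2$ and $0<q\le1/2$. For integers $|j|\le J$, set

$$\beta_j=\frac{\gamma j}{2}\mathbf e_1,\qquad b_j=q^{4(J-j)},\qquad\theta_j=(0,b_j,0).$$

Let $G$ use the even indices and $G'$ the odd indices, in both cases with weights proportional to $q^{j^2}$. Each model has at most $J+1=k$ components, and its gating vectors are $\gamma$-separated. Thus $G,G'\in\Xi_k$.

Put $z=e^{\gamma x_1/2}$, which lies in $[e^{-\gamma/2},e^{\gamma/2}]$ on the unit ball. The constants below do not depend on $q$, $x$ or $\ell$.

The measure $\Lambda_{G'}(x)$ gives $\theta_1$ the mass

$$\frac{qz}{\sum_{j\text{ odd}}q^{j^2}z^j}\ge\frac{z}{\sum_{j\text{ odd}}z^j}\ge c.$$

Every expert of $G$ is at distance at least $b_1/2$ from $\theta_1$. Hence, for some $c_0>0$,

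$$\mathcal L(G,G')\ge c_0\,q^{4(J-1)}. \tag{3}$$

**Step 3: All moments nearly agree.** Fix either model, and restrict all sums to indices of its parity. Its $\ell$-th moment is $S_\ell/S_0$, where

$$S_\ell=\sum_{|j|\le J}q^{\,j^2+4\ell(J-j)}z^j,\qquad S_0\ge cq.$$

Suppose first that $1\le\ell\le J/2$. The substitution $i=j-2\ell$ preserves parity and gives

$$S_\ell=q^{4\ell(J-\ell)}z^{2\ell}\sum_{-J-2\ell\le i\le J-2\ell}q^{i^2}z^i.$$

The last sum differs from $S_0$ only in terms with $J-2\ell\le|i|\le2J$. Since $4\ell(J-\ell)+(J-2\ell)^2=J^2$, we obtain

$$\Big|\frac{S_\ell}{S_0}-q^{4\ell(J-\ell)}z^{2\ell}\Big|\le Cq^{J^2-1}.$$

The subtracted quantity is the same for both parities.

Suppose next that $\ell>J/2$. For every $j\le J$,

$$j^2+4\ell(J-j)\ge j^2+2J(J-j)=J^2+(J-j)^2\ge J^2.$$

Thus $0\le S_\ell/S_0\le Cq^{J^2-1}$. Combining the two cases gives

$$\delta:=\sup_{\ell\ge0,\ \|x\|\le1}\big|M_\ell^G(x)-M_\ell^{G'}(x)\big|\le Cq^{J^2-1}. \tag{4}$$

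**Step 4: From moments to densities.** Under $G$, the conditional density of $Y/\sigma$ is

$$\phi(t)\sum_jg_j(x)e^{tb_j/\sigma-b_j^2/(2\sigma^2)}
=\phi(t)\sum_{\ell\ge0}\frac{M_\ell^G(x)\,\mathrm{He}_\ell(t)}{\sigma^\ell\,\ell!},$$

and likewise under $G'$. The left side is at least $\phi(t)e^{-|t|-1/2}$. Taking absolute values of the coefficients in the Hermite generating function gives $\sum_\ell|\mathrm{He}_\ell(t)|/\ell!\le e^{|t|+1/2}$. The two densities therefore differ by at most $\delta\,\phi(t)e^{|t|+1/2}$. By (4),

$$\chi^2(P_{G'}\|P_G)\le\delta^2\,\mathbb Ee^{3|Z|+3/2}\le Cq^{2(J^2-1)}.$$

For small $\varepsilon$, choose $q$ so that $c_0q^{4(J-1)}=3\varepsilon$. The last bound becomes $C\varepsilon^{(J+1)/2}=C\varepsilon^{k/2}$. Equation (3) and (F3) give $n^*\gtrsim\varepsilon^{-k/2}$. ∎

## B Proof of Auxiliary Results

### B.1 Proof of Proposition 1

Discard components of weight zero. For a finite exponential sum $F=\sum_\lambda c_\lambda e^{\lambda^\top x}$, let $v(F)$ be the lexicographically smallest $\lambda$ with $c_\lambda\ne0$, and put $v(0)=\infty$. The lexicographic order is compatible with addition, so $v(FF')=v(F)+v(F')$.

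For each expert $u$, define

$$A_u=\sum_{i:\theta_i=u}w_ie^{\beta_i^\top x},\qquad
B_u=\sum_{j:\theta'_j=u}w'_je^{\beta_j'^\top x},\qquad
F_u=DB_u-D'A_u.$$

By (2), $F_u=\sum_\lambda\xi_\lambda(\{u\})e^{\lambda^\top x}$. Thus $v(F_u)=\lambda_*$ for every atom $u$ of $\xi_{\lambda_*}$.

**Step 1: Ordering the atoms.** The finite values $v(A_u)$ are distinct for distinct $u$, because the gating vectors of $G$ are distinct. If an atom $u$ has $A_u=0$, then $v(B_u)=\lambda_*-v(D)$. At most one atom has this property, because the gating vectors of $G'$ are distinct. We can therefore list the atoms as $u_1,\dots,u_m$ so that

$$v(A_{u_1})<\dots<v(A_{u_m})\le\infty.$$

Abbreviate $A_{u_i},B_{u_i},F_{u_i}$ to $A_i,B_i,F_i$.

**Step 2: A shared exponent.** For $i<j$, direct expansion gives

$$D\,(A_iB_j-B_iA_j)=A_iF_j-A_jF_i.$$

On the right side, $v(A_iF_j)=v(A_i)+\lambda_*<v(A_jF_i)$, so the first term of $A_iF_j$ cannot cancel. It follows that

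$$v(A_iB_j-B_iA_j)=\omega_i:=v(A_i)+\lambda_*-v(D). \tag{5}$$

The exponent $\omega_i$ does not depend on $j$.

**Step 3: Counting components.** Fix $i$, and let $N_i$ be the total number of components of $G$ and $G'$ whose expert is $u_i$.

For each $j>i$, equation (5) shows that $\omega_i$ occurs in $A_iB_j$ or in $B_iA_j$. Hence one model has a component with expert $u_i$ and some gating vector $\beta$, while the other model has a component with expert $u_j$ and gating vector $\omega_i-\beta$. Assign the first of these components to $j$.

This assignment is injective. Indeed, the other model has at most one component with gating vector $\omega_i-\beta$, and the expert of that component determines $j$. Therefore $N_i\ge m-i$. Since also $N_m\ge1$,

$$2k\ge\sum_{i=1}^mN_i\ge\frac{m(m-1)}2+1.$$

This is the first claim. It implies $(2m-1)^2\le16k-7$, and so $m<2\sqrt k+1/2$. If neither model repeats an expert, then $m-1\le N_1\le2$. ∎

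### B.2 Proof of Corollary 1

Suppose that two models have the same observed law but different routed mixing measures. Let $u_1,\dots,u_m$ be the atoms of $\xi_{\lambda_*}$. In both cases of the corollary, Proposition 1 gives $m-1\le L$.

For $j\ge2$, choose an event $E_j$ with $u_1(E_j)\ne u_j(E_j)$. Under an expert $u$, the statistic $\prod_{j=2}^m(\mathbf 1\{Y_{j-1}\in E_j\}-u_j(E_j))$ has mean

$$\psi(u)=\prod_{j=2}^m\big(u(E_j)-u_j(E_j)\big).$$

Its conditional means given $X$ agree almost surely under the two models, and hence everywhere by analyticity. By (2) and (F1), $\int\psi\,d\xi_{\lambda_*}=0$. But this integral equals $\psi(u_1)\,\xi_{\lambda_*}(\{u_1\})\ne0$. ∎

### B.3 Proof of Proposition 2

Write $r=r(\Xi)$.

**Step 1: Upper bound.** For $\alpha\in\mathbb N^d$ and $\ell\le r$, put $\tau_{\alpha,\ell}(G)=\mathbb E[X^\alpha M_\ell^G(X)]$. Suppose that all these numbers agree for $G$ and $G'$. The Weierstrass theorem gives $M_\ell^G(X)=M_\ell^{G'}(X)$ almost surely, and analyticity extends this identity to $\mathbb R^d$. Thus $\mathcal L(G,G')=0$.

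The set of pairs with $\mathcal L(G,G')\ge\varepsilon$ is compact, and each $\tau_{\alpha,\ell}$ is continuous. Hence there are a finite index set $I$ and a number $\kappa>0$, both independent of $\sigma$, such that

$$\mathcal L(G,G')\ge\varepsilon\quad\Longrightarrow\quad\max_{(\alpha,\ell)\in I}|\tau_{\alpha,\ell}(G)-\tau_{\alpha,\ell}(G')|\ge\kappa. \tag{6}$$

Since $\mathbb E\,\mathrm{He}_\ell(t+Z)=t^\ell$, the statistic

$$\widehat\tau_{\alpha,\ell}=\frac1n\sum_{i=1}^nX_i^\alpha\,\sigma^\ell\,\mathrm{He}_\ell(Y_i/\sigma)$$

is unbiased for $\tau_{\alpha,\ell}(G)$. Each moment of $Y/\sigma$ is bounded uniformly in $G$ and $\sigma$, so its variance is at most $C\sigma^{2r}/n$. For $n\ge C\sigma^{2r}$, Chebyshev's inequality makes all errors indexed by $I$ smaller than $\kappa/2$ with probability at least $2/3$. On this event, (6) shows that a minimizer of $\max_I|\widehat\tau_{\alpha,\ell}-\tau_{\alpha,\ell}(\cdot)|$ over $\Xi$ has loss below $\varepsilon$.

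**Step 2: Lower bound.** By the minimality of $r$, some pair $G,G'\in\Xi$ has positive loss and equal moments through order $r-1$. Let $\varepsilon<\mathcal L(G,G')/2$. Since $n^*\ge1$, we may assume $\sigma\ge3$.

With $s=1/\sigma$, the conditional density of $Y/\sigma$ under $G$ is

$$\mathbb E[\phi(y-sS)|X=x]=\sum_ig_i(x)f\big(y\,|\,s(a_i^\top x+b_i),\ 1+s^2\nu_i\big).$$

Its $\ell$-th derivative in $s$ at zero is $(-1)^\ell M_\ell^G(x)\phi^{(\ell)}(y)$. For $0\le s\le1/3$, the means above are bounded and the variances lie in $[1,10/9]$. The density is therefore at least $ce^{-3y^2/5}$, and its $r$-th derivative in $s$ has absolute value at most $Ce^{-2y^2/5}$. The same bounds hold for $G'$.

By Taylor's theorem, the two densities differ by at most $Cs^re^{-2y^2/5}$. Hence

$$\chi^2(P_{G'}\|P_G)\le C\sigma^{-2r}\int e^{-y^2/5}\,dy,$$

and (F3) completes the proof. ∎

### B.4 Proof of Proposition 3

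We first treat a single input. The exponent in the next lemma appears in [7], and the clustering argument follows the approach of [5]. We include a proof that covers arbitrary weights in both mixtures.

**Lemma 1.** *Let $K=4k-2$, and let $\pi,\pi'$ be probability measures on $[-1,1]\times[0,1]$ with at most $k$ atoms each. Let $\delta$ be the total variation distance between their mixtures of the densities $f(\cdot|\mu,\sigma^2+\nu)$. Then $W_1(\pi,\pi')\le C\delta^{1/K}$, where $C$ depends only on $k$ and $\sigma$.*

*Proof.* Let $U=[-1,1]^2$. For $u=(\mu,\nu)$, a finitely supported signed measure $\xi$ and an entire function $F$, define

$$e_u(t)=e^{\mu t+\nu t^2/2},\qquad
\widehat\xi=\int e_u\,d\xi(u),\qquad
\|F\|_*=\sup_{t\in\mathbb C}e^{-|t|^2}|F(t)|.$$

Distances and diameters in this proof refer to the metric $\varrho(u,u')=\max\{|\mu-\mu'|,|\nu-\nu'|^{1/2}\}$.

The *rescaling* of $\xi$ at $u_0=(\mu_0,\nu_0)$ by $h>0$ is its image $\zeta$ under the map $(\mu,\nu)\mapsto((\mu-\mu_0)/h,(\nu-\nu_0)/h^2)$. It satisfies $\widehat\xi(t)=e_{u_0}(t)\,\widehat\zeta(ht)$.

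**Step 1: Compactness.** Let $\xi_n$ be signed measures on $U$ with exactly $m$ atoms, each of which converges. Let $\xi_{n,u}$ be the part of $\xi_n$ whose atoms converge to $u$. We claim that, along a subsequence,

$$\frac{\widehat\xi_n}{\|\widehat\xi_n\|_*}\to\sum_uP_ue_u\ \text{ in }\|\cdot\|_*,
\qquad\|\widehat\xi_{n,u}\|_*=O(\|\widehat\xi_n\|_*). \tag{7}$$

Here the sum is over the limit points, and the $P_u$ are real polynomials.

We use induction on $m$. The case $m=1$ follows from the norm continuity of $u\mapsto e_u$ on $U$.

Suppose that $m\ge2$ and that there are several limit points. The induction hypothesis applies to each $\xi_{n,u}$. Along a subsequence, $\widehat\xi_n/\max_u\|\widehat\xi_{n,u}\|_*$ then converges to a sum $\sum_uP_ue_u$ with some $P_u\ne0$. This sum is nonzero by (F1), which proves (7) in this case.

Suppose instead that there is a single limit point $u$. Rescale $\xi_n$ at one of its atoms $u_n$ by the diameter $h_n\to0$ of its support. The resulting measures $\zeta_n$ are supported in $U$ and have diameter one. By the preceding case, along a subsequence,

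$$F_n:=\widehat\zeta_n/\|\widehat\zeta_n\|_*=\sum_\ell c_{n,\ell}t^\ell$$

converges to a nonzero function. Choose $L$ with $\lim_nc_{n,L}\ne0$. Cauchy's estimates and the maximum principle give

$$\Big|F_n(t)-\sum_{\ell\le L}c_{n,\ell}t^\ell\Big|\le C|t|^{L+1}e^{|t|^2}.$$

Put $N_n=\max_{\ell\le L}|c_{n,\ell}|h_n^\ell$, so that $N_n\ge ch_n^L$ for large $n$. Then

$$F_n(h_nt)/N_n=P_n(t)+O\big(h_n|t|^{L+1}e^{h_n^2|t|^2}\big),$$

where $P_n$ has degree at most $L$ and largest coefficient of modulus one. Pass to a subsequence along which $P_n\to P\ne0$. Since $|e_{u_n}(t)|\le e^{|t|+|t|^2/2}$, the functions $e_{u_n}(t)F_n(h_nt)/N_n$ converge in norm to $Pe_u$. They are positive multiples of $\widehat\xi_n$, so (7) follows.

**Step 2: Three uniform inequalities.** Let $\xi$ have at most $2k$ atoms in $U$. Let $\xi_1$ be its restriction to any set of atoms at distance at least $1/(2k)$ from the remaining atoms. Then

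$$
\|\widehat\xi_1\|_*\le C\|\widehat\xi\|_*,\qquad
\|\widehat\xi\|_*\le C\sup_{y\in[-1,1]}|\widehat\xi(\mathrm iy)|,\qquad
\|\widehat\xi\|_*\le C\max_{\ell\le K}|\widehat\xi^{(\ell)}(0)|. \tag{8}
$$

To prove each inequality, take a sequence violating it with constants tending to infinity. Normalize it by $\|\widehat\xi_n\|_*=1$, and apply Step 1 along a subsequence to obtain a limit $F\ne0$.

For the first inequality, the restricted measure is eventually a sum of parts $\xi_{n,u}$, so (7) gives a contradiction. For the second, the entire function $F$ would vanish on a segment.

For the third, we would have $F^{(\ell)}(0)=0$ for all $\ell\le K$. The functions $\int f(\cdot|\mu,4+\nu)\,d\xi_n$ have Fourier transforms $\widehat\xi_n(\mathrm iy)e^{-2y^2}$, which are dominated by $e^{-y^2}$. They therefore converge uniformly to the function with transform $F(\mathrm iy)e^{-2y^2}$. By (7), this function is a nonzero finite combination of derivatives of Gaussian densities. Its moments through order $K$ vanish, contradicting (F2) with $m=2k$.

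**Step 3: Recursive clustering.** Let $\xi=\pi-\pi'$, and assume that $\xi\ne0$. Since $|\widehat\xi(\mathrm iy)|e^{-\sigma^2y^2/2}\le2\delta$, the second inequality in (8) gives $\|\widehat\xi\|_*\le C\delta$.

For a set $A$ of atoms, let $\xi_A$ be the restriction of $\xi$ to $A$, let $h_A$ be the diameter of $A$, and put

$$N(A,h)=\max_{u\in A}\ \max_{\ell\le K}\ h^{-\ell}\big|(\widehat\xi_A/e_u)^{(\ell)}(0)\big|.$$

We have $|\xi(A)|\le N(A,h)$, and $h^KN(A,h)$ is nondecreasing in $h$. The full support $A_0$ has diameter at most two, so Cauchy's estimates give $h_{A_0}^KN(A_0,h_{A_0})\le C\delta$.

Set $\eta=\delta^{1/K}$. Starting from $A_0$, split every set $A$ with $h_A>\eta$ into two nonempty parts at distance at least $h_A/(2k)$. Such a split exists. Otherwise any two atoms of $A$ would be joined by fewer than $2k$ steps, each shorter than $h_A/(2k)$.

Let $A'$ be one part of $A$. Rescale at any $u\in A'$ by $h_A$. Cauchy's estimates, followed by the first and third inequalities in (8), give $N(A',h_A)\le CN(A,h_A)$. The resulting tree has depth less than $2k$. Induction along it, using the monotonicity of $h^KN(A',h)$, therefore yields

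$$|\xi(A')|\le N(A',h_A)\le C\delta h_A^{-K}.$$

Choose a point $u_A$ in every set $A$ of the tree. Since $\xi(A_0)=0$, every function $\psi$ satisfies

$$\int\psi\,d\xi=\sum_{A\text{ a leaf}}\int_A\big(\psi-\psi(u_A)\big)\,d\xi
+\sum_{A'\text{ a child of }A}\xi(A')\big(\psi(u_{A'})-\psi(u_A)\big).$$

On $[-1,1]\times[0,1]$, Euclidean distance is at most $2\varrho$. For $1$-Lipschitz $\psi$, the right side is thus at most $4\eta+C\delta\eta^{1-K}\le C\delta^{1/K}$. Kantorovich duality proves the lemma. ∎

*Proof of Proposition 3.* Let $\delta(x)=d_V(p_G(\cdot|x),p_{G'}(\cdot|x))$, so that $\mathbb E\,\delta(X)=d_V(P_G,P_{G'})$. Define

$$\rho(x)=\min\Big\{1,\ \min_{\theta\ne\theta'}\frac{\|T_x\theta-T_x\theta'\|}{\|\theta-\theta'\|}\Big\},$$

where the inner minimum is over the experts of both models.

We claim that $\mathbb P(\rho(X)\le t)\le Ct$, uniformly in $G$ and $G'$. It suffices to consider $t\le1/4$. Let $(a,b,\nu)$ be a unit vector. If $|a^\top x+b|\le t$ and $|\nu|\le t$ for some $\|x\|\le1$, then

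$$1\le\|a\|+|b|+|\nu|\le2\|a\|+2t,$$

so $\|a\|\ge1/4$. All such $x$ lie in a slab of width at most $8t$. The bounded density of $X$ and a union bound over pairs of experts prove the claim. In particular, $\mathbb E\,\rho(X)^{-s}$ is uniformly bounded for each fixed $0<s<1$.

When $\rho(x)>0$, a coupling of the images of $\Lambda_G(x)$ and $\Lambda_{G'}(x)$ under $T_x$ lifts to a coupling of the measures themselves. Its cost increases by a factor of at most $1/\rho(x)$. Put $L=K+3/2$. Lemma 1 and the boundedness of $\Theta$ give

$$W_1\big(\Lambda_G(x),\Lambda_{G'}(x)\big)
\le C\min\Big\{1,\frac{\delta(x)^{1/K}}{\rho(x)}\Big\}
\le C\,\delta(x)^{1/L}\rho(x)^{-K/L}.$$

By Hölder's inequality,

$$\mathcal L(G,G')\le C\,\big(\mathbb E\,\delta(X)\big)^{1/L}\big(\mathbb E\,\rho(X)^{-K/(L-1)}\big)^{(L-1)/L}.$$

The last factor is bounded because $K/(L-1)<1$. Finally, $1/L=2/(8k-1)$. ∎
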